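# The storage–computation trade-off in decentralized optimization with variance reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction methods keep either a table of past gradients or a few vectors, and the choice is usually described as a trade-off between storage and computation. We ask how much computation storage can save. For $m$ agents with $n$ components each and condition number $\kappa\gtrsim mn$, accelerated variance reduction makes $\mathcal O(\sqrt{n\kappa/m}\,\log(1/\epsilon))$ component accesses per agent at polynomially small accuracy $\epsilon$. We prove that this is optimal for least squares in dimension $d$ among *all* algorithms with at most $d^{2-\delta}/\kappa$ bits of storage per agent. The bound holds even if an access reveals a whole component, the accesses are adaptive, and communication and local computation are free. For ridge regression with one sample per component, we prove the same bound for methods that store $k$ vectors, work by linear combinations and inner products, and sample independently of the data, provided $k\le n(mn)^{-\delta}(mn/\kappa)^{3/2}$. For fixed $m$, a table of $n$ vectors therefore reduces the cost from at least $n^{4/3-\delta}$ to $n$.

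**Index Terms.** Decentralized optimization, variance reduction, storage, lower bounds.

## 1 Introduction

Variance reduction is a standard tool for empirical risk minimization, on one machine and over networks. It comes in two forms. `SAGA` [2] keeps one gradient for each of its $n$ components. `SVRG` and its loopless variant `LSVRG` [3], [4] keep a constant number of vectors and evaluate more gradients. Ye, Xiong and Zhang [1] place both forms in one decentralized framework. They point out that the choice between `PMGT-SAGA` and `PMGT-LSVRG` trades storage against computation. In their analysis, however, $n$ times more storage saves only a constant factor.

Existing lower bounds do not say whether storage could be used better. They restrict what an algorithm may ask about a component, or where its iterates may lie. An agent that owns its data faces neither restriction. For least squares it can read each component once, accumulate the Hessian, and solve the problem for any condition number. With one sample per component, even the gradients reveal the data. Any general explanation of why many passes are needed must therefore involve storage.

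In this paper we give such an explanation. Over a wide range, additional storage saves at most a constant factor over accelerated variance reduction. Once storage reaches the size of the data, it saves a polynomial factor.

### 1.1 Contributions

1. We prove a tight lower bound for finite-sum least squares against arbitrary randomized algorithms with at most $d^{2-\delta}/\kappa$ bits per agent. There is no span assumption and no restriction on the oracle. To the best of our knowledge, no bound polynomial in $\kappa$ and valid up to nearly quadratic storage was known in this model, even for two components.
2. For ridge regression with one sample per component, we prove a tight lower bound for methods that store a limited number of vectors. It separates the storage budgets of `PMGT-LSVRG` and `PMGT-SAGA` polynomially.
3. As a consequence of the first result, the known communication lower bound on a path holds for least squares against arbitrary protocols with messages of limited length.

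### 1.2 Related work

Accelerated variance reduction solves a sum of $N$ functions with $\tilde{\mathcal O}(N+\sqrt{N\kappa})$ gradients and $\mathcal O(1)$ stored vectors [4], [5]. Decentralized variance reduction is developed in [1], [6]–[8], and saving memory remains a design goal [9].

Lower bounds for finite sums are known for deterministic methods [10], span methods [11], and randomized methods with gradient and proximal oracles [12]. The bounds of [13] include regularized linear models, for schemes whose coefficients do not depend on the data. Nonconvex sums are treated in [14]. The decentralized bounds [15]–[18] assume span-type or zero-respecting algorithms. None of these results depends on storage.

The role of memory in convex optimization was raised in [19], and superlinear memory was shown to be necessary for query-efficient nonsmooth optimization in [20]. For regression from independent samples, [21] proves an $\Omega(d\log\log(1/\epsilon))$ sample bound under subquadratic memory and conjectures a polynomial dependence on the condition number. The closest work to our first theorem is by Dagan, Kur and Shamir [22]. They show that approximating the null vector of $d-1$ streamed Gaussian vectors takes $\Omega(d^2)$ bits. Their bound does not track the condition number.

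We use several earlier ideas. Averaging over random subspheres appears in communication complexity in [23], and transcripts on correlated and independent inputs are compared in [24]. Simchowitz, El Alaoui and Recht [25] show that information about a near-critical spike grows slowly under full matrix–vector products. Our second instance and our general plan follow their work. Reductions from eigenvectors to linear systems are used for lower bounds in [26], [27]. The new ingredients are Lemmas 5 and 8, which show that $\lfloor N/2\rfloor$ sequential accesses increase the information about as slowly as one matrix–vector product.

### 1.3 Paper organization

Section 2 defines the models and collects the cited tools. Section 3 develops the hard instances. Section 4 states the results, Section 5 proves the two theorems, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

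### 2.1 Problem Formulation

We consider the problem of [1] with zero regularizer, which suffices for lower bounds:
$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{j=1}^N f_j(x),\qquad N=mn\ge2 .$$
Each of the $m$ agents owns $n$ components.

**Assumption 1.** Each $f_j$ is convex and $L$-smooth.

**Assumption 2.** The function $f$ is $\mu$-strongly convex.

Let $\kappa=L/\mu$ and let $x^*$ be the minimizer. By rescaling, $L$ may be given any fixed value. We use two classes of instances that satisfy these assumptions.

- In class $\mathcal Q$, $f_j(x)=\frac12x^\top H_jx-b^\top x$, and $b$ is known to all agents. Our hard instances have $H_j\succ0$, so each $f_j$ is a least-squares loss up to a constant.
- In class $\mathcal R$, $f_j(x)=\frac12(w_j^\top x-y_j)^2+\frac\mu2\|x\|^2$.

An algorithm is *$\epsilon$-accurate* on a class if its output satisfies $\mathbb E\|\hat x-x^*\|^2\le\epsilon\|x^*\|^2$ on every instance. Its *computation complexity* $T$ is the worst-case expected number of component accesses, divided by $m$. A shared random seed and all communication are free.

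**$S$-bit algorithms.** Each agent has $S$ bits of storage. In one access, an index $j$ is chosen, and its owner sees the complete description of $f_j$ and overwrites its storage. We allow the index, the new contents and the final output to depend arbitrarily on the seed, on $b$, and on all present and past storage contents of all agents. Equivalently, each access writes $S$ bits about one component on a public blackboard.

**$k$-vector algorithms.** On class $\mathcal R$, each agent has $k$ registers in $\mathbb R^d$, initially zero. An access loads some $w_j$ into a register. At no cost, the algorithm may replace a register by a linear combination of all $mk$ registers, or take the inner product of two registers. The labels $y_j$ are known, and scalars can be stored and processed exactly and without limit. The sequence of accessed indices is determined by the seed, independently of the data. The output is a register.

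The second model allows independent sampling, reshuffling and full passes. It contains `PMGT-LSVRG` with $k=\mathcal O(1)$ and `PMGT-SAGA` with $k=n+\mathcal O(1)$. It also contains dual coordinate methods, conjugate gradients and limited-memory quasi-Newton methods run on a fixed schedule.

### 2.2 Notation

Norms are Euclidean or spectral, and logarithms are natural. For $B\subset[N]$, $B^c$ is its complement and $\theta_B$ is $\theta$ with the coordinates outside $B$ set to zero. Mutual information is $I(\cdot\,;\cdot)$ and entropy is $\mathrm H(\cdot)$. Throughout, $\delta\in(0,1)$ is fixed. The notation $o(1)$ refers to $d\to\infty$, uniformly in the other parameters.

### 2.3 Preliminaries

**Change of measure.** Let $F$ be an observation, and let $\psi_F\ge0$ be a function determined by $F$. If $P$ is the prior law of $\theta$, the Donsker–Varadhan inequality gives
$$\mathbb E\log\psi_F(\theta)\le I(\theta;F)+\mathbb E\log\int\psi_F\,dP. \tag{1}$$

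**Sections of a set.** Let $\omega_q$ be the volume of the unit ball of $\mathbb R^q$. Let $U$ be a uniformly random $q$-dimensional subspace of $\mathbb R^p$, with $1\le q<p$. The Busemann–Straus–Grinberg inequality [28], [29], in the form proved in [30], states that every bounded Borel set $K\subset\mathbb R^p$ satisfies
$$\mathbb E\left[\left(\frac{\mathrm{vol}_q(K\cap U)}{\omega_q}\right)^{p}\right]\le\left(\frac{\mathrm{vol}_p(K)}{\omega_p}\right)^{q}. \tag{2}$$

**Random matrices.** With probability at least $1-2e^{-t^2/2}$, the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie in the interval [31]
$$[\sqrt a-\sqrt b-t,\ \sqrt a+\sqrt b+t]. \tag{3}$$
Let $\Xi$ be an $N\times N$ symmetric Gaussian (GOE) matrix, with variance $1/N$ off the diagonal and $2/N$ on it. Fix $\xi>0$. For any unit vector $v$ and any $s\in[N^{-1/3+\xi},1]$, the following holds with probability tending to one uniformly [32, Theorem 2.7], [33]:
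$$\|\Xi\|\le2+N^{-2/3+\xi},\qquad \Big|\lambda_{\max}\big(\Xi+(1+s)vv^\top\big)-2-\frac{s^2}{1+s}\Big|\le N^{-1/2+\xi}\sqrt s. \tag{4}$$

## 3 Development of the Hard Instances

### 3.1 The General Framework

**A planted direction.** We hide a random vector $\theta$ in a matrix whose bottom eigenvector is correlated with $\theta$. The eigenvalue gap is of order $\gamma^2$, where $\gamma\asymp\sqrt{N/\kappa}$. We will show that learning $\theta$ takes $\Omega(N\gamma^{-1}\log d)$ accesses.

**Iterative refinement.** Applying an $\epsilon$-accurate solver repeatedly to its own residual gives polynomially small error after $\mathcal O(1+\log d/\log(1/\epsilon))$ calls.

**Shifted systems.** Inverse iteration would now need about $\log d$ successive solves, and this would lose a logarithm. We instead solve several shifted systems at once and combine the answers. For $\sigma>0$, put
$$\ell=\lceil21\log d\rceil,\qquad \sigma_a=\sigma(1+a/\ell),\quad a=0,\dots,\ell-1 .$$

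**Lemma 1.** *Let $d\ge3$. Let $H\succeq0$ have smallest eigenvalue $s_1\le3\sigma$, with unit eigenvector $z$, and let its other eigenvalues be at least $s_1+\sigma/2$. Let $v$ be a unit vector with $|v^\top z|\ge1/d$. There are coefficients $c_a$, depending only on $\ell$, with the following property. If*
$$\|x_a-\sigma_a(H+\sigma_aI)^{-1}v\|\le d^{-90}\quad\text{for all }a,$$
*then the normalization of $\sum_ac_ax_a$ is within $4/d$ of $z$ or $-z$.*

A uniformly random unit vector $v$ in dimension at most $d$ satisfies $|v^\top z|\ge1/d$ with probability $1-o(1)$.

### 3.2 The Two Instances

**Instance I (class $\mathcal Q$).** Set
$$\gamma=10\sqrt{N/\kappa},\qquad \sigma=\frac{\gamma^2}{10},\qquad \nu=\Big\lfloor\frac d{\ell N}\Big\rfloor,\qquad p=\Big\lfloor\frac{\nu N}{1+\gamma}\Big\rfloor .$$
Draw $\theta$ uniformly from the unit sphere of $\mathbb R^p$. Given $\theta$, draw $A_1,\dots,A_N\in\mathbb R^{\nu\times p}$ with independent $\mathcal N(0,I-\theta\theta^\top)$ rows. Define
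$$H=\frac1p\sum_{j}A_j^\top A_j,\qquad H_j=\bigoplus_{a=0}^{\ell-1}\Big(\frac1pA_j^\top A_j+\frac{\sigma_a}NI\Big).$$
We pad $H_j$ with $(\sigma/N)I$ up to dimension $d$. If $b$ has blocks $\sigma_av/N$ and is zero on the padding, then $x^*$ has blocks $\sigma_a(H+\sigma_aI)^{-1}v$.

**Lemma 2.** *Suppose $\gamma\le1/100$ and $\kappa\le d^{1-\delta}$. For large $d$, we have $p\ge d/(4\ell)$ and $\nu N\le(1+2\gamma)p$. With probability $1-o(1)$, the kernel of $H$ is spanned by $\theta$, its other eigenvalues are at least $\sigma$, and Assumptions 1 and 2 hold with $L=10$ and $\mu=10/\kappa$.*

**Instance II (class $\mathcal R$).** Set $d=N$, $\gamma=\sqrt{6N/\kappa}$, $\sigma=\gamma^2$ and $\mu=\sigma/N$. Draw $\theta\sim\mathcal N(0,I_N)$ independently of $\Xi$, and define
$$Y=\Xi+\frac{1+\gamma}N\big(\theta\theta^\top-\mathrm{diag}(\theta_1^2,\dots,\theta_N^2)\big),\qquad G=(2+3\gamma^2)I-Y .$$
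There is one ridge problem for each $a$. Its features $w_j$ are the rows of $X_a=G_a^{1/2}$, where $G_a=G+(\sigma_a-\sigma)I$. With label vector $y$, its solution is
$$x^*=X_a^\top(G+\sigma_aI)^{-1}y. \tag{5}$$

**Lemma 3.** *Suppose $N^{(\delta-1)/3}\le\gamma\le1/100$. With probability $1-o(1)$, the matrix $G$ satisfies the spectral conditions of Lemma 1, its bottom eigenvector satisfies $(z^\top\theta)^2\ge\gamma\|\theta\|^2$, and $\sigma I\preceq G_a\preceq5I$ for all $a$. On this event Assumptions 1 and 2 hold with $L=6$ and $\mu=6/\kappa$.*

## 4 Main Results

### 4.1 Main Results

Below, $c$ and $C$ are positive constants that depend only on $\delta$, and $0<\epsilon\le1/4$.

**Theorem 1.** *Suppose $\kappa\ge CN$ and $d\le S\le d^{2-\delta}/\kappa$. Every $S$-bit algorithm that is $\epsilon$-accurate on $\mathcal Q$ has*
$$T\ge c\sqrt{\frac{n\kappa}m}\,\min\Big\{\log\frac1\epsilon,\ \log d\Big\}.$$

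**Theorem 2.** *Suppose $\kappa\ge CN$ and $1\le k\le nN^{-\delta}(N/\kappa)^{3/2}$. Every $k$-vector algorithm that is $\epsilon$-accurate on $\mathcal R$ in dimension $d=N$ has*
$$T\ge c\sqrt{\frac{n\kappa}m}\,\min\Big\{\log\frac1\epsilon,\ \log N\Big\}.$$

The corresponding upper bounds come from known or elementary methods.

**Proposition 1.**

1. *$T=\mathcal O\big((n+\sqrt{n\kappa/m})\log(N\kappa/\epsilon)\big)$ is attained on $\mathcal R$ with $k=\mathcal O(1)$, and on $\mathcal Q$ with $S=\mathcal O(d\log(dN\kappa/\epsilon))$.*
2. *$T=n$ is attained on $\mathcal R$ with $k=n$, and on $\mathcal Q$ with $S=\mathcal O(d^2\log(dN\kappa/\epsilon))$.*
3. *For $2\le k\le n$, $T=\mathcal O(n^2/k)$ is attained on $\mathcal R$.*

**Remark 1.** For $d^{-\mathcal O(1)}\le\epsilon\le1/\kappa$, both theorems match part 1 up to a constant. Throughout their ranges, storage beyond a few vectors saves only a constant factor.

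**Remark 2.** Fix $m$ and $k$, and take $\kappa$ as large as Theorem 2 allows. Then $T=\Omega(n^{4/3-\delta})$, whereas $T=n$ is possible with $n$ vectors. The trade-off observed in [1] is thus polynomial for the best algorithms with the two storage budgets. Here $T$ counts accesses and not arithmetic.

**Remark 3.** With $N=2$, Theorem 1 shows that a streaming algorithm for least squares with at most $d^{2-\delta}/\kappa$ bits needs $\Omega(\sqrt\kappa\min\{\log(1/\epsilon),\log d\})$ passes.

**Corollary 1.** *Let $m\ge3$ agents with unlimited local storage and computation form a path. Suppose each link carries $S$ bits per round in each direction, where $\kappa\ge C$ and $d\le S\le d^{2-\delta}/(m\kappa)$. A protocol after which every agent is $\epsilon$-accurate on $\mathcal Q$ needs at least $c\,m\sqrt\kappa\min\{\log(1/\epsilon),\log d\}$ rounds.*

### 4.2 Comparison to existing results

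| Result | Components | Algorithms covered | Lower bound |
|---|---|---|---|
| [11] | quadratic | span methods with gradients | $\sqrt{N\kappa}\log\frac1\epsilon$ accesses |
| [12] | non-quadratic | randomized, gradient and proximal oracles | $\sqrt{N\kappa}\log\frac1\epsilon$ accesses |
| [27] | one quadratic | randomized, matrix–vector products | $\tilde\Omega(\sqrt\kappa)$ products |
| [22] | single samples | arbitrary streaming, $\kappa$ unrestricted | $d^2$ bits |
| Theorem 1 | least squares | arbitrary, $d^{2-\delta}/\kappa$ bits | $\sqrt{N\kappa}\log\frac1\epsilon$ accesses |
| Theorem 2 | single samples | $k$-vector | $\sqrt{N\kappa}\log\frac1\epsilon$ accesses |

*Table 1. Lower bounds, each in its own parameter range. Accesses are summed over all agents.*

Theorem 1 covers local Newton steps, sketched preconditioners, nonlinear compression and adaptive sampling, whenever they fit in the storage. Its hard components are blocks of many samples. Theorem 2 covers fewer algorithms but applies to single samples, where no such bound can hold with unlimited storage.

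The standard gossip matrix $W$ of a path has $1-\lambda_2(W)=\Theta(m^{-2})$. Corollary 1 therefore recovers the rate $\sqrt{\kappa/(1-\lambda_2(W))}\,\log(1/\epsilon)$ of [16], for $\epsilon\ge d^{-\mathcal O(1)}$, without the span assumption.

## 5 Complexity Analysis

### 5.1 Complexity analysis: A sketch

We divide the accesses into *epochs* of length $\lfloor N/2\rfloor$, and let $I_\tau$ be the information about $\theta$ after $\tau$ epochs. Each half of the data can account for little more than half of $I_\tau$, up to a term that depends on storage. During an epoch, one half is untouched. This leads to
$$I_\tau\le(1+\mathcal O(\gamma))\,I_{\tau-1}+\text{storage term}.$$
A fixed factor larger than one would give only a logarithmic lower bound. For this reason we need the sharp exponents in (2).

### 5.2 The information inequality for $S$-bit algorithms

Both lemmas concern Instance I. Norms of functions of $\theta$ refer to the uniform probability measure on the sphere.

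**Lemma 4.** *Let $E$ be an event determined by $s$ fixed rows, where $1\le s<p$, and let $u(\theta)=\Pr(E\mid\theta)$. Then $\|u\|_{p/s}\le\Pr(E)^{1-1/p}$.*

In a deterministic *blackboard protocol*, the board determines the next index $j$, and the next message is a function of $A_j$ and the board.

**Lemma 5.** *Suppose $\gamma\le1/100$, $p\ge4$ and $\nu N\le(1+2\gamma)p$. Let $\Pi$ be the transcript of a blackboard protocol with $R$ epochs and messages of $S'\ge p$ bits. Then*
$$I(\theta;\Pi)\le9R^2\,\frac{NS'}p\,e^{5\gamma R}.$$

### 5.3 The information inequality for $k$-vector algorithms

For Instance II, let $Z=(\sqrt N\,Y_{ij})_{i<j}$, a vector indexed by unordered pairs. Given $\theta$, its coordinates are independent Gaussians with means $(1+\gamma)\theta_i\theta_j/\sqrt N$ and variance one.

A *measurement* returns $\langle\phi,Z\rangle$, where the vector $\phi$ is determined by the earlier answers. It is a measurement *of row $j$* if $\phi$ is supported on the pairs that contain $j$. Define the linear map $J_i$ by $(J_i\theta)_{\{i,j\}}=\theta_j$ for $j\ne i$, with all other coordinates zero.

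**Lemma 6.** *Let $F$ be the transcript of a bounded number of measurements, and let $P_V$ project onto the span $V$ of their vectors. Then*
$$I(\theta_i;F\mid\theta_{-i})\le\frac{(1+\gamma)^2}{2N}\,\mathbb E\|P_VJ_i\theta\|^2 .$$

**Lemma 7.** *Let $B$ be a fixed set of coordinates. Let $Q$ be a matrix determined by an observation $F$, with $0\preceq Q\preceq qI$ and $\operatorname{tr}Q\le t$. Then*
$$\frac{1-\gamma}2\,\mathbb E\,\theta_B^\top Q\theta_B\le q\,I(\theta_B;F)+\frac t2\log\frac1\gamma .$$

**Lemma 8.** *Suppose $\gamma\le1/100$. Fix a sequence of $R\lfloor N/2\rfloor$ row indices, and allow $M$ measurements of the current row at each step. The transcript $F$ satisfies*
$$I(\theta;F)\le10R^2M\log(1/\gamma)\,e^{32\gamma R}.$$

### 5.4 Proof of Theorem 1

The hypotheses give $C\le\kappa\le d^{1-\delta}$. For large $C$, the dimension is therefore large and $\gamma\le1/100$. We may replace $\epsilon$ by $\max\{\epsilon,1/d\}$. Put
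$$t=\lceil400\log d/\log(1/\epsilon)\rceil .$$

**A protocol that finds $\theta$.** Take Instance I, draw a public uniform unit vector $v$, and let $b$ and $x^*$ be as in Section 3.2. Then $\|x^*\|\le\sqrt\ell$. Start from $x^{(0)}=0$ and repeat the following for $s=0,\dots,t-1$.

1. For each $j$, write a rounding of $H_jx^{(s)}$ on the board, with error at most $\zeta\mu\|x^{(s)}\|$, where $\zeta=d^{-100}$. This takes $\mathcal O(d\log d)$ bits per message. Let $b'$ be $b$ minus the average of these vectors.
2. Run the algorithm with linear term $b'$ and a fresh seed. Add its output to $x^{(s)}$ to obtain $x^{(s+1)}$.

All messages fit in $S'=\mathcal O(S\log d)$ bits. On inputs outside the event of Lemma 2, we define arbitrarily any message that is left undefined.

Fix an input in that event. The exact solution for $b'$ is within $\zeta\|x^{(s)}\|$ of $x^*-x^{(s)}$. By Minkowski's inequality, $r_s=(\mathbb E\|x^{(s)}-x^*\|^2)^{1/2}$ satisfies
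$$r_{s+1}\le(\sqrt\epsilon+2\zeta)r_s+2\zeta\|x^*\|\le\epsilon^{1/4}r_s+2\zeta\sqrt\ell .$$
Hence $r_t\le d^{-95}$. By Markov's inequality and Lemma 1, with probability $1-o(1)$ the board determines a unit vector $\hat z$ with $|\hat z^\top\theta|\ge1/2$.

On these inputs the expected number of messages is at most $t(mT+N)$. Stop the protocol after ten times that number. Since $\lfloor N/2\rfloor\ge N/3$, it has
$$R\le31\,t\,(T/n+1) \tag{6}$$
epochs, and it succeeds with probability at least $1/2$. Fix $v$ and the seeds so that this remains true.

**The information it needs.** A vector independent of $\theta$ succeeds with probability at most $2e^{-p/8}$. Data processing applied to the success event gives
$$I(\theta;\Pi)\ge\tfrac12(p/8-\log2)-\log2\ge p/20 .$$
Combining this with Lemma 5 and $\gamma^2=100N/\kappa$, we obtain
$$(\gamma R)^2e^{5\gamma R}\ge\frac{\gamma^2p^2}{180NS'}=\Omega\Big(\frac{d^2}{\kappa S\log^3d}\Big)=\Omega\Big(\frac{d^\delta}{\log^3d}\Big).$$
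Thus $\gamma R=\Omega(\delta\log d)$. By (6),
$$T/n+1=\Omega\big(\delta\sqrt{\kappa/N}\,\log(1/\epsilon)\big).$$
For large $C$ the right-hand side exceeds $2$, so the additive $1$ can be absorbed. Finally, $n\sqrt{\kappa/N}=\sqrt{n\kappa/m}$. ∎

### 5.5 Proof of Theorem 2

Take Instance II. The hypotheses give $N\ge C$ and
$$\frac{\gamma^3N}{mk}\ge N^\delta, \tag{7}$$
so Lemma 3 applies for large $C$. Replace $\epsilon$ by $\max\{\epsilon,1/N\}$ and define $t$ as before.

**Simulation by measurements.** In problem $a$, every register equals $X_a^\top u$ for a coefficient vector $u\in\mathbb R^N$. We maintain these coefficient vectors and all inner products between registers. Linear combinations need no new information. When $w_j$ is loaded, the new inner products are $(G_a)_{jj}$ and the numbers $(G_au)_j$. The diagonal of $G$ is independent of $(\theta,Z)$, and we reveal it in advance. One access then costs at most $mk$ measurements of row $j$.

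We run the $\ell$ problems in parallel with the same seed. They have the same $L$ and $\mu$, so they access the same indices. Each step uses at most $M=\ell mk$ measurements of one row. If the simulation becomes undefined outside the event of Lemma 3, we stop it.

**A procedure that finds $\theta$.** Draw a uniform unit vector $v$. Let $u_a^*=\sigma_a(G+\sigma_aI)^{-1}v$ and start from $u_a=0$. Repeat the following $t$ times.

1. Compute the labels $y=\sigma_av-(G+\sigma_aI)u_a$ for all $a$, using one pass of measurements.
2. Simulate the algorithm on these labels with a fresh common seed. Add the coefficient vector of its output to $u_a$.

By (5), each repetition multiplies $\mathbb E\|X_a^\top(u_a-u_a^*)\|^2$ by at most $\epsilon$. Since $N^{-1}I\preceq G_a\preceq5I$, with probability $1-o(1)$ we end with $\|u_a-u_a^*\|\le N^{-90}$ for every $a$. Lemmas 1 and 3, together with $\|\theta\|^2=(1+o(1))N$, then give a unit vector $\hat z$ with $(\hat z^\top\theta)^2\ge\gamma N/2$.

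Truncate as before, so that (6) holds. Fix $v$, the seeds and the diagonal so that the success probability is at least $1/2$. The sequence of rows is now fixed.

**The information it needs.** Lemma 7 with $Q=\hat z\hat z^\top$ gives
$$I(\theta;F)\ge\frac{(1-\gamma)\gamma N}8-\frac12\log\frac1\gamma\ge\frac{\gamma N}{10}.$$
By Lemma 8 and (7),
$$(\gamma R)^2e^{32\gamma R}\ge\frac{\gamma^3N}{100\,\ell mk\log(1/\gamma)}=\Omega\Big(\frac{N^\delta}{\log^2N}\Big).$$
Hence $\gamma R=\Omega(\delta\log N)$, and (6) completes the proof as in Section 5.4. ∎

## 6 Conclusion

For least squares, accelerated variance reduction is optimal among all algorithms with up to $d^{2-\delta}/\kappa$ bits per agent. For ridge regression with single samples, a full table saves polynomially many accesses over a few vectors.

We have not determined the whole trade-off. The ranges $d^2/\kappa\lesssim S\lesssim d^2$ and $n(N/\kappa)^{3/2}\lesssim k\lesssim n$ remain open, as does accuracy smaller than every power of $1/d$. We also do not know whether Theorem 2 holds for data-dependent sampling or for arbitrary $S$-bit algorithms. In particular, our results do not settle the conjecture of [21] on independent single samples.

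## Appendix A. Proofs of Lemmas 1, 2 and 3

**Proof of Lemma 1.** Partial fractions give
$$\varphi(s):=\prod_a\frac{\sigma_a}{s+\sigma_a}=\sum_ac_a\frac{\sigma_a}{s+\sigma_a},\qquad c_a=\prod_{a'\ne a}\frac{\sigma_{a'}}{\sigma_{a'}-\sigma_a}.$$
The coefficients satisfy
$$\sum_a|c_a|\le\sum_a\frac{(2\ell)^{\ell-1}}{a!\,(\ell-1-a)!}=\frac{(4\ell)^{\ell-1}}{(\ell-1)!}\le(4e)^\ell .$$
We have $\varphi(s_1)\ge4^{-\ell}$. For $s\ge s_1+\sigma/2$ we have $\varphi(s)/\varphi(s_1)\le(10/11)^\ell\le d^{-2}$. Therefore
$$\Big\|\frac1{\varphi(s_1)}\sum_ac_ax_a-(v^\top z)z\Big\|\le d^{-2}+(16e)^\ell d^{-90}\le2d^{-2}.$$
Since $|v^\top z|\ge1/d$, the relative error is at most $2/d$. Normalization at most doubles it. ∎

**Proof of Lemma 2.** We have $N\le\kappa\le d^{1-\delta}$, so $\nu N\ge d/(2\ell)$ and $p\ge d/(4\ell)$ for large $d$. It follows that $\gamma^2p\ge d^\delta/\ell\to\infty$. In particular,
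$$(1+\gamma)p\le\nu N\le(1+\gamma)(p+1)\le(1+2\gamma)p .$$
Stack the matrices $A_j$ and restrict the result to $\theta^\perp$. This is a $\nu N\times(p-1)$ standard Gaussian matrix. By (3) with $t=\gamma\sqrt p/10$, its singular values lie in $[\gamma\sqrt p/3,\,3\sqrt p]$ with probability $1-o(1)$. The nonzero eigenvalues of $H$ then lie in $[\gamma^2/9,\,9]$. Since $A_j^\top A_j/p\preceq H$, we obtain $(\sigma/N)I\preceq H_j\preceq10I$, and $\sigma/N=10/\kappa$. ∎

**Proof of Lemma 3.** Let $\bar\theta=\theta/\|\theta\|$, and define $s$ by $1+s=(1+\gamma)\|\theta\|^2/N$. With probability $1-o(1)$, we have $s=(1+o(1))\gamma$, and the diagonal correction in $Y$ has norm $\mathcal O(\log N/N)=o(\gamma^2)$.

Condition on $\theta$ and apply (4) with $\xi=\delta/4$. Both error terms are $o(\gamma^2)$. The largest eigenvalue of $Y$ therefore lies in $[2+0.9\gamma^2,\,2+1.1\gamma^2]$. By interlacing, the others lie in $[-2.1,\,2+0.1\gamma^2]$. This proves the claims on the spectra of $G$ and $G_a$. It also gives $\|w_j\|^2+\mu\le6$.

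Applying (4) with $\gamma/2$ in place of $s$ gives $\lambda_{\max}(\Xi+(1+\gamma/2)\bar\theta\bar\theta^\top)\le2+0.3\gamma^2$. The diagonal correction is negative semidefinite, so
$$2+0.9\gamma^2\le z^\top Yz\le2+0.3\gamma^2+(s-\gamma/2)(z^\top\bar\theta)^2 .$$
As $s-\gamma/2\le0.6\gamma$, we conclude that $(z^\top\bar\theta)^2\ge\gamma$. ∎

## Appendix B. Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Let $U$ be the orthogonal complement of the $s$ rows. It is a uniformly random subspace of dimension $q=p-s$.

Given the rows, $\theta$ is uniform on the unit sphere of $U$. To see this, condition on the Gram matrix of the rows. The orthogonal group acts transitively on the configurations of rows and $\theta$ with that Gram matrix, so there is only one invariant law. The original law is invariant. So is the law obtained by redrawing $\theta$ uniformly from the sphere of $U$.

For a bounded Borel function $\psi\ge0$ on the sphere, let $\mathcal A\psi(U)$ be its average over the unit sphere of $U$. Apply (2) to the star-shaped set $K$ with radial function $\psi^{1/q}$. Polar coordinates give $\mathrm{vol}_q(K\cap U)=\omega_q\,\mathcal A\psi(U)$ and $\mathrm{vol}_p(K)=\omega_p\,\mathbb E\psi^{p/q}$. Hence $\|\mathcal A\psi\|_p\le\|\psi\|_{p/q}$. By Hölder's inequality,
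$$\mathbb E[u(\theta)\psi(\theta)]=\mathbb E[\mathbf 1_E\,\mathcal A\psi(U)]\le\Pr(E)^{1-1/p}\,\|\psi\|_{p/q}.$$
The exponents $p/q$ and $p/s$ are conjugate. Taking $\psi=u^{p/s-1}$ proves the claim. ∎

**Proof of Lemma 5.** Pad the protocol so that it always has $R$ full epochs. Let $\Pi_\tau$ be the board after epoch $\tau$. Put $I_\tau=I(\theta;\Pi_\tau)$ and $h=RNS'/2$, so that $I_\tau\le\mathrm H(\Pi_\tau)\le h$.

*Factorization.* The inputs that produce a transcript $\pi$ form a product set $\prod_jE_j(\pi)$. The set $E_j$ changes only when $j$ writes. For $B\subset[N]$, define
$$u_B^\pi(\theta)=\prod_{j\in B}\Pr(A_j\in E_j(\pi)\mid\theta),\qquad P_B(\pi)=\mathbb E\,u_B^\pi(\theta),\qquad g_B^\pi=\frac{u_B^\pi}{P_B(\pi)}.$$
The probability of $\pi$ is $P(\pi)=P_{[N]}(\pi)\le P_B(\pi)$. Put $Q_B=P_BP_{B^c}$. For every $B$, the posterior density of $\theta$ given $\pi$ is
$$g_B^\pi(\theta)\,g_{B^c}^\pi(\theta)\,\frac{Q_B(\pi)}{P(\pi)}. \tag{8}$$

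*The last factor.* $Q_B$ is the law of the transcript when the inputs in $B$ and in $B^c$ are generated from two independent copies of $\theta$. It therefore sums to one. By Jensen's inequality,
$$\mathbb E\max_B\log\frac{Q_B(\Pi_\tau)}{P(\Pi_\tau)}\le\log\sum_B\sum_\pi Q_B(\pi)\le N. \tag{9}$$

*The first two factors.* Let $j\in\{\lfloor N/2\rfloor,\lceil N/2\rceil\}$ and $\beta=\nu j/p$. Then $\beta\le\frac23(1+2\gamma)<1$. For $|B|=j$, Lemma 4 gives
$$\|g_B^\pi\|_{1/\beta}\le P_B(\pi)^{-1/p}\le P(\pi)^{-1/p}.$$
Apply (1) to $\psi_\pi=\sum_{|B|=j}(g_B^\pi)^{1/\beta}$, whose integral is at most $2^NP(\pi)^{-1/(\beta p)}$. Multiplying by $\beta$ gives
$$\mathbb E\max_{|B|=j}\log g_B^{\Pi_\tau}(\theta)\le\beta I_\tau+N+\frac hp. \tag{10}$$

*One epoch.* Let $B$ be a set of size $\lfloor N/2\rfloor$ that contains every index writing in epoch $\tau$. This set may depend on the transcript, which is why (9) and (10) contain maxima. No index of $B^c$ writes, so $g_{B^c}^{\Pi_\tau}=g_{B^c}^{\Pi_{\tau-1}}$.

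Let $\beta_1=\nu\lfloor N/2\rfloor/p$ and $\beta_2=\nu\lceil N/2\rceil/p$. The expected logarithm of (8) equals $I_\tau$. Bound its three terms by (10) at time $\tau$, by (10) at time $\tau-1$, and by (9). This gives
$$I_\tau\le\beta_1I_\tau+\beta_2I_{\tau-1}+3N+\frac{2h}p .$$
We have $1-\beta_1\ge0.49$ and $\beta_1+\beta_2\le1+2\gamma$. Also, $3N+2h/p\le4RNS'/p$. Therefore
$$I_\tau\le(1+5\gamma)I_{\tau-1}+9RNS'/p .$$
Iterating from $I_0=0$ proves the lemma. ∎

## Appendix C. Proofs of Lemmas 6, 7 and 8

**Proof of Lemma 6.** Orthonormalize the measurement vectors in order and discard the dependent ones. This does not change the information in the transcript. Call the resulting vectors $\phi_1,\phi_2,\dots$. Given $\theta$ and the past, the noise in each new answer is standard Gaussian.

Condition on $\theta_{-i}$, which determines $J_i\theta$. The $r$-th answer is a known number, plus $\alpha_r\theta_i$, plus this noise. Here
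$$\alpha_r=(1+\gamma)\langle\phi_r,J_i\theta\rangle/\sqrt N$$
is determined by the past. By Bayes' rule, the posterior of $\theta_i$ is Gaussian with variance $(1+\sum_r\alpha_r^2)^{-1}$. Hence
$$I(\theta_i;F\mid\theta_{-i})=\tfrac12\,\mathbb E\log\Big(1+\sum_r\alpha_r^2\Big)\le\tfrac12\,\mathbb E\sum_r\alpha_r^2 ,$$
which is the stated bound. ∎

**Proof of Lemma 7.** Let $\rho_r\in[0,1]$ be the eigenvalues of the principal submatrix of $Q/q$ indexed by $B$. They sum to at most $t/q$. Apply (1) to the variable $\theta_B$ and the function $\psi_F=\exp\big((1-\gamma)\theta_B^\top Q\theta_B/(2q)\big)$. We have
$$\log\int\psi_F\,dP=-\frac12\sum_r\log\big(1-(1-\gamma)\rho_r\big)\le\frac t{2q}\log\frac1\gamma ,$$
where the inequality uses convexity in each $\rho_r$ on $[0,1]$. Multiplying (1) by $q$ proves the claim. ∎

**Proof of Lemma 8.** Let $F_\tau$ be the transcript after epoch $\tau$, let $V_\tau$ be the span of its measurement vectors, and let $I_\tau=I(\theta;F_\tau)$. Each $V_\tau$ has dimension at most $D=RNM/2$. Define
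$$\Lambda=\frac{(1+\gamma)^2}{1-\gamma},\qquad \Delta=\frac DN\log\frac1\gamma,\qquad a_\tau(B)=\sum_{i\in B}I(\theta_i;F_\tau\mid\theta_{-i}).$$
The coordinates of $\theta$ are independent, so the chain rule gives $I(\theta_B;F_\tau)\le a_\tau(B)$. By Lemma 6 these quantities are finite.

*A bound for every set.* We have $J_i^\top J_i\preceq I$ and $\sum_iJ_iJ_i^\top=2I$. For any subspace $V$ of dimension at most $D$, it follows that
$$0\preceq\sum_{i\in B}J_i^\top P_VJ_i\preceq|B|\,I,\qquad \operatorname{tr}\sum_{i\in B}J_i^\top P_VJ_i\le2D. \tag{11}$$
Lemma 6, and Lemma 7 applied to the whole vector $\theta$, give for every fixed $B$
$$I(\theta_B;F_\tau)\le a_\tau(B)\le\Lambda\Big(\frac{|B|}NI_\tau+\Delta\Big). \tag{12}$$

*A better bound for the untouched set.* Now let $B$ have size $\lfloor N/2\rfloor$ and contain the rows of epoch $\tau$. This set is deterministic. Write $\eta=|B|/N\le1/2$.

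Let $V'$ be the projection of $V_\tau$ onto the coordinates indexed by pairs inside $B^c$. Let $V''$ be its projection onto the remaining coordinates. These spaces are orthogonal, each has dimension at most $D$, and $V_\tau\subset V'\oplus V''$. The measurement vectors of epoch $\tau$ vanish on pairs inside $B^c$. Hence $V'$ is determined by $F_{\tau-1}$.

For $i\in B^c$, the vector $J_i\theta_{B^c}$ is supported on pairs inside $B^c$, and $J_i\theta_B$ is supported on the remaining pairs. Therefore
$$\|P_{V_\tau}J_i\theta\|^2\le\|P_{V'}J_i\theta_{B^c}\|^2+\|P_{V''}J_i\theta_B\|^2 .$$
Sum over $i\in B^c$ and use Lemma 6 and (11). Apply Lemma 7 with the observation $F_{\tau-1}$ to the first term, and with $F_\tau$ to the second. We obtain
$$a_\tau(B^c)\le\Lambda\Big[(1-\eta)\big(I(\theta_{B^c};F_{\tau-1})+I(\theta_B;F_\tau)\big)+2\Delta\Big]. \tag{13}$$

*One epoch.* We have $I_\tau\le a_\tau(B)+a_\tau(B^c)$. Use (12) for $a_\tau(B)$ and for both information terms in (13). Since $\Lambda\ge1$,
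$$I_\tau\le\Lambda^2\Big[\big(1-(1-\eta)^2\big)I_\tau+(1-\eta)^2I_{\tau-1}+5\Delta\Big]\le\Lambda^2\Big[\tfrac34I_\tau+\tfrac14I_{\tau-1}+5\Delta\Big].$$
The second step uses $I_{\tau-1}\le I_\tau$. Since $\Lambda^{-2}\ge1-6\gamma$ and $\gamma\le1/100$,
$$I_\tau\le\frac{I_{\tau-1}+20\Delta}{1-24\gamma}\le e^{32\gamma}(I_{\tau-1}+20\Delta).$$
Thus $I_R\le20R\Delta\,e^{32\gamma R}$. Substituting $\Delta=\frac12RM\log(1/\gamma)$ completes the proof. ∎

## Appendix D. Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** For part 1, run loopless Katyusha [4] on all $N$ components. It stores three iterates $y,z,w$ and the gradient $\nabla f(w)$. It samples independently of the data and makes $\mathcal O(1)$ expected accesses per step.

The analysis in [4] uses a positive combination $\Psi$ of $\|z-x^*\|^2$, $f(y)-f(x^*)$ and $f(w)-f(x^*)$. For $L=1$, its coefficients and their inverses are polynomially bounded in $N$ and $\kappa$. From any state, one step gives $\mathbb E\Psi^+\le(1-\rho)\Psi$, with $1/\rho=\mathcal O(N+\sqrt{N\kappa})$. This proves the claim on $\mathcal R$.

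On $\mathcal Q$, normalize $L=\|b\|=1$, so that $1\le\|x^*\|\le\kappa$. Since $f$ is quadratic, $\sqrt\Psi$ is a norm of the deviation of $(y,z,w)$ from $(x^*,x^*,x^*)$. Round every stored vector, including the partial sums of $\nabla f(w)$, to a grid of mesh $\zeta$. Minkowski's inequality gives
$$\sqrt{\mathbb E\Psi^+}\le\sqrt{(1-\rho)\,\mathbb E\Psi}+\zeta\,\mathrm{poly}(d,N,\kappa).$$
A mesh with $1/\zeta=\mathrm{poly}(d,N,\kappa,1/\epsilon)$ therefore gives accuracy $\epsilon/2$. By Markov's inequality and a union bound, all stored numbers are polynomially bounded except with probability $\epsilon/2$. In the exceptional case we output zero. The resulting algorithm is $\epsilon$-accurate and has the stated storage.

For part 2 on $\mathcal Q$, accumulate the average Hessian in one pass, with spectral error at most $\mu\sqrt\epsilon/2$, and solve the resulting system. On $\mathcal R$, load every $w_j$ once and compute the Gram matrix $XX^\top$. Then form $x^*=X^\top(XX^\top+N\mu I)^{-1}y$.

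For part 3, hold $mk-1$ features at a time and stream the others through the last register. This gives the Gram matrix after $\mathcal O(N^2/(mk))$ accesses. One more pass assembles $x^*$. Dividing by $m$ gives $T=\mathcal O(n^2/k)$. ∎

**Proof of Corollary 1.** We use the usual simulation of a path by two parties (see, e.g., [34]). Let $g=\lfloor m/3\rfloor$ and $w=m-2g\ge m/3$. Take a two-component instance $(H_1,H_2,b)$ with condition number $\kappa'=2g\kappa/m\in[\kappa/3,\kappa]$. Give Hessian $H_1$ to the components of the first $g$ agents, $H_2$ to those of the last $g$, and zero to the rest. With linear term $2gb/m$, the network instance has the same minimizer and condition number at most $\kappa$.

The $w$ middle agents have no private input, and information needs more than $w$ rounds to pass between the end groups. In a block of $w$ rounds, the messages leaving an end group therefore depend only on its own Hessian, the seed, $b$, and the messages that left the two groups in earlier blocks. Each block can be simulated by two blackboard messages of $wS$ bits. The board determines the output of every middle agent.

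Since $d\le wS\le d^{2-\delta}/\kappa'$, Theorem 1 with $N=2$ shows that $\Omega(\sqrt\kappa\min\{\log(1/\epsilon),\log d\})$ blocks are needed, with a constant depending on $\delta$. For large $C$ this number is at least two. Every block except the last contains $w\ge m/3$ rounds, which proves the claim. ∎
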